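\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How High a Frequency Shallow Networks\\ Can Learn in Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhao, Zhong and Zhou argued that finite machine precision turns a two-layer ReLU network into a low-pass filter whose cutoff does not grow with the width. They derived the cutoff for one linear solver, with the hidden layer fixed. We determine it for stable gradient descent with parameters rounded to floating-point numbers of unit roundoff $\eps$. In dimension $d$ we prove three statements. (1) An explicit mode of frequency $\nu$ cannot be learned if $\nu\gg\eps^{-1/(d+2)}$. This holds for every width, every initialization of bounded loss and every number of steps, even if all parameters are trained. (2) The exponent is optimal. For smoothness $0<s\le(d+1)/2$, the best worst-case error within $T$ steps from zero output is $\max\{T^{-s/(d+1)},\eps^{s/(d+2)}\}$, up to a factor $\eps^{-o(1)}$. (3) With the hidden layer fixed, the sharp cutoff is $\eps^{-1/(d+3)}$, and training all parameters from the standard initialization does not improve it.
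\end{abstract}

\noindent\textbf{Keywords:} shallow neural networks; low-pass filter; floating-point arithmetic; gradient descent; Radon transform.

\section{Introduction}

A wide two-layer network can approximate any continuous function, but the networks that one actually computes often miss fine features. Zhang, Zhao, Zhong and Zhou~\cite{ZZZZ} traced this to the ill-conditioning of the ReLU basis. If the hidden layer is fixed and the normal equations are solved by a truncated pseudo-inverse at precision $\eps$, their analysis gives a highest frequency of order $\eps^{-1/(2d+3)}$, however wide the network is. They also proved, in one dimension and in exact arithmetic, that gradient flow is slow on high frequencies when the biases are trained.

These two results leave a gap. The first concerns a particular solver, and the second allows every frequency to be learned eventually. In this work we ask:
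\begin{itemize}
\item Is there still a cutoff when the hidden layer is trained, with unlimited width and time?
\item If so, what is its exponent, and how many steps are needed to reach it?
\end{itemize}
We answer both questions for gradient descent whose updates are rounded to the nearest floating-point number. Table~\ref{tab} summarizes the outcome.

\begin{table}[ht]
\centering
\caption{Highest frequency and smallest worst-case error at precision $\eps$ and smoothness $s$. The last two rows are two-sided bounds, for the ranges of $s$ in Theorems~\ref{thm:main} and~\ref{thm:fixed}.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Method & Frequency & Error\\
\midrule
Truncated pseudo-inverse \cite[Section 2.5]{ZZZZ} & $\eps^{-1/(2d+3)}$ & $\eps^{s/(2d+3)}$\\
Gradient descent, hidden layer fixed & $\eps^{-1/(d+3)}$ & $\eps^{s/(d+3)}$\\
Gradient descent, hidden layer trainable & $\eps^{-1/(d+2)+o(1)}$ & $\eps^{s/(d+2)+o(1)}$\\
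\bottomrule
\end{tabular}
\end{table}

The exponent $d+2$ can be guessed as follows. Take a target of unit size that oscillates at frequency $\nu$ in many directions. Its correlation with a normalized neuron is about $\nu^{-(d+3)/2}$. So at least $\nu^{(d+3)/2}$ such neurons are needed, and stability limits the step size to $\nu^{-(d+3)/2}$. The gradient that this target exerts on a bias is about $\nu^{-(d+1)/2}$. The update is then about $\nu^{-(d+2)}$, and rounding discards it if it is below $\eps$.

This guess proves neither bound. Other components of the error can produce much larger gradients, the neurons need not have comparable sizes, and they can travel far from their initial positions. Our lower bound rests instead on a budget: a floating-point number cannot change by less than $\eps$ times its size, so every movement consumes a definite amount of loss. Our upper bound places neurons of all dyadic sizes at every location and shows that those which stall or wander off do little harm.

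\subsection{Literature review}

The preference of neural networks for low frequencies was documented in~\cite{Rahaman,Xu}. In the kernel regime the learning time grows like a power of the frequency, quadratically in one dimension~\cite{Basri}. For a fixed hidden layer, Gram spectra and the resulting dynamics are studied in~\cite{Hong,ZZZZ,He,LMX,MN}. Gentile and Welper~\cite{GW} proved Sobolev error bounds for training the biases in one dimension, by linearizing around the initialization. Outside the kernel regime, Wojtowytsch and E~\cite{WE} obtained lower bounds on the training time from the fact that a gradient flow travels a distance $O(\sqrt t)$ in time $t$; see also~\cite{NY}. Our bound on the number of steps uses that idea. All these dynamical results assume exact arithmetic.

It is well known that rounding to nearest can stall training~\cite{Gupta}. The closest rigorous work that we know is by Zamirai et al.~\cite{Zamirai} and Xia et al.~\cite{Xia}. The former identify the rounding of weight updates as the main source of error, and show that the iterates halt near a minimizer at a distance proportional to its smallest coordinate. The latter analyze stagnation and stochastic rounding for convex problems. Neither gives a limit in function space that is uniform in the width. Our budget is analogous to the finite length of trajectories under dry friction~\cite{AA}. Other work on finite precision concerns expressive power~\cite{Park} or the recovery of networks from rounded function values~\cite{GT}.

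\subsection{Contributions}

\begin{itemize}
\item We prove a frequency barrier for the full nonlinear training in every dimension (Theorem~\ref{thm:barrier}). It is uniform in the width, the size of the parameters and the number of steps.
\item We construct a target-independent initialization from which rounded gradient descent attains the exponent of the barrier (Theorem~\ref{thm:upper}). This determines the optimal exponents for both accuracy and number of steps (Theorem~\ref{thm:main}).
\item We determine the exact order of the error for a fixed hidden layer (Theorem~\ref{thm:fixed}), and show that the standard initialization cannot exceed the corresponding cutoff (Corollary~\ref{cor:half}).
\end{itemize}

Section~\ref{sec:setup} gives the model and the optimal error bounds. Section~\ref{sec:barrier} proves the barrier, and Section~\ref{sec:upper} shows that it is attained. Section~\ref{sec:disc} discusses the scope of the results. The remaining proofs are in the appendix.

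\section{Rounded gradient descent and optimal accuracy}\label{sec:setup}

Let $D$ be the unit ball in $\R^d$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2$ with respect to the uniform probability measure on $D$, and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ depend only on $d$ and $s$ unless stated otherwise. The network and the loss are
\[
h_\theta(x)=\sum_{i=1}^n a_i\sigma(w_i\cdot x-b_i),\qquad \cL(\theta)=\tfrac12\|h_\theta-f\|^2,
\]
where $\sigma(y)=\max(y,0)$, $\sigma'(0)=0$ and $\theta=(a,w,b)$. We put $q_i=(w_i,b_i)\in\R^{d+1}$.

The floating-point numbers with $p$ significant bits are $\F=\{j2^{l}: j,l\in\mathbb Z,\ |j|\le2^p\}$, and the unit roundoff is $\eps=2^{-p}$. Let $\fl(x)$ be a nearest element of $\F$ to $x$, with ties broken arbitrarily. The spacing of $\F$ in $[2^l,2^{l+1}]$ is $2^{l+1}\eps$, which gives the standard bounds
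\begin{align}
|x-y|&\ge\eps\max(|x|,|y|) &&\text{for distinct }x,y\in\F,\label{F1}\\
|\fl(x)-x|&\le\eps\min(|x|,|\fl(x)|)&&\text{for }x\in\R.\label{F2}
\end{align}
If $x\in\F$, then $x$ is a candidate for $\fl(x+u)$. Hence the executed update $u'=\fl(x+u)-x$ satisfies
\begin{equation}\label{F3}
|u'-u|\le|u|,\qquad\text{and therefore}\qquad |u'|\le2|u|,\quad uu'\ge\tfrac12u'^2.
\end{equation}

A \emph{run} starts from a vector $\theta^0$ with entries in $\F$. It trains some or all of the groups $a$, $w$, $b$, where $w$ is trained only together with $b$. For a step size $\eta>0$, each trained parameter follows
\begin{equation}\label{GD}
\theta_j^{t+1}=\fl\big(\theta_j^t-\eta\,\partial_j\cL(\theta^t)\big),\qquad 0\le t<T .
\end{equation}
Thus the gradient is exact and only the stored parameters are rounded. We write $h_t=h_{\theta^t}$, $e_t=h_t-f$ and $\cL_t=\cL(\theta^t)$. Let $\lambda(\theta)$ be the largest eigenvalue of the Gram matrix $(\ip{\partial_jh_\theta}{\partial_lh_\theta})$, indexed by the trained parameters.

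\begin{definition}\label{def:stable}
A run is \emph{stable} if
\begin{equation}\label{stable}
\eta\lambda(\theta^t)\le2\quad(0\le t\le T),\qquad
\cL_t-\cL_{t+1}\ge\frac{|\theta^{t+1}-\theta^t|^2}{4\eta}\quad(0\le t<T).
\end{equation}
\end{definition}

The first condition is the stability limit of the linearized least square problem. The second is the usual sufficient decrease condition. Both hold automatically in the regime considered in~\cite{ZZZZ}, with bounded parameters and step size $O(1/n)$. The following lemma is proved in Appendix~\ref{app:stable}.

\begin{lemma}\label{lem:stable}
Suppose that $\|f\|_\infty$, $|a_i^t|$, $|b_i^t|$, $|w_i^t|$ and $1/|w_i^t|$ are at most $M$ for all $i$ and $t$. If $\eta\le c(M,d)/n$, then the run is stable.
\end{lemma}

Let $\cF_s=\{f:\|f\|_{H^s(D)}\le1,\ \|f\|_\infty\le1\}$, where $H^s(D)$ carries the norm of restrictions from $\R^d$. For $1\le T\le\infty$ define
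\[
\cE_s(T,\eps)=\sup_{f\in\cF_s}\ \inf\big\{\|h_t-f\|:\ \theta^0,\dots,\theta^t\text{ is a stable run},\ t\le T,\ h_0=0\text{ on }D\big\}.
\]
In the infimum, the width, the trained groups, the step size and the initial parameters are all free and may depend on $f$. The condition $h_0=0$ prevents the run from starting at the answer.

\begin{theorem}\label{thm:main}
Let $0<s\le(d+1)/2$ and $\beta>0$. For all $T$ and $\eps$,
\[
c\,\max\big\{T^{-\frac s{d+1}},\ \eps^{\frac s{d+2}}\big\}\ \le\ \cE_s(T,\eps)\ \le\ C_\beta\,\eps^{-\beta}\max\big\{T^{-\frac s{d+1}},\ \eps^{\frac s{d+2}}\big\}.
\]
The lower bound holds for every $s>0$. The upper bound is attained with an initialization, a step size and a stopping time that do not depend on $f$.
\end{theorem}

Define $\cE_s^{\rm fix}$ in the same way, using only runs that train $a$ alone.

\begin{theorem}\label{thm:fixed}
For $0<s\le(d+3)/2$ we have $c\,\eps^{s/(d+3)}\le\cE^{\rm fix}_s(\infty,\eps)\le C\eps^{s/(d+3)}$.
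\end{theorem}

\section{The frequency barrier}\label{sec:barrier}

The mode that cannot be learned is a piece of a Fresnel zone plate. Fix a nonzero real $\chi\in C_c^\infty(\R^d)$ and $c_1>0$ such that $|x|<1/2$ and $x_1,\dots,x_d\ge2c_1$ on the support of $\chi$. For $\nu\ge1$ let
\[
\Psi_\nu(x)=\nu^{-2}\chi(x)\cos(\nu|x|^2),\qquad
\phi_\nu=\Delta\Psi_\nu=-4|x|^2\chi(x)\cos(\nu|x|^2)+O(\nu^{-1}).
\]
The local frequency $2\nu|x|$ is comparable to $\nu$. For $\nu$ above a constant $\nu_0$,
\begin{equation}\label{norms}
c\le\|\phi_\nu\|\le\|\phi_\nu\|_\infty\le C,\qquad\|\phi_\nu\|_{H^s}\le C\nu^s .
\end{equation}

\begin{theorem}\label{thm:barrier}
Consider any stable run of $T$ steps for any target $f\in L^2(D)$, and let $\delta=\cL_0-\cL_T$. For every $\nu\ge1$,
\begin{equation}\label{B1}
\ip{h_T-h_0}{\phi_\nu}^2\le C\delta\,\min\Big\{\frac T{\nu^{d+1}},\ \frac1{\eps\,\nu^{d+2}}\Big\}.
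\end{equation}
If $a$ is among the trained groups, then also
\begin{equation}\label{B2}
\ip{h_T-h_0}{\phi_\nu}^2\le\frac C{\nu^{d+3}}\Big(\frac\delta\eps+|a^0|^2\sqrt{\frac{\nu\delta}\eps}\Big).
\end{equation}
If only $a$ is trained, the second term in \eqref{B2} can be omitted.
\end{theorem}

As in~\cite{ZZZZ}, one may ask when the error in one mode can be halved.

\begin{corollary}\label{cor:half}
Suppose that $\cL_0\le M$ and $|\ip{e_0}{\phi_\nu}|\ge1/M$. If a stable run achieves $|\ip{e_T}{\phi_\nu}|\le\frac12|\ip{e_0}{\phi_\nu}|$, then
\[
T\ge c\,\nu^{d+1}\qquad\text{and}\qquad\nu\le C\eps^{-1/(d+2)}.
\]
If moreover $a$ is trained and $|a^0|\le M$, then $\nu\le C\eps^{-1/(d+3)}$. The constants depend only on $M$ and $d$.
\end{corollary}

The proofs need two lemmas. The first limits how far the parameters can move. The second limits what such a movement can achieve.

\subsection{A budget for the movement of the parameters}

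For vectors $u,u'$ of equal length, put
\[
\Phi(u,u')=\sum_j|u_j-u_j'|\,(|u_j|+|u_j'|)\ \ge\ |u-u'|^2 .
\]

\begin{lemma}\label{lem:budget}
Every stable run satisfies $|\theta^T-\theta^0|^2\le4\eta\delta T$ and $\Phi(\theta^0,\theta^T)\le16\eta\delta/\eps$.
\end{lemma}

\begin{proof}
By \eqref{stable}, $\sum_t|\theta^{t+1}-\theta^t|^2\le4\eta\delta$. The Cauchy--Schwarz inequality gives the first bound. For real $x,y$, checking equal and opposite signs separately shows that
\[
\tfrac12\Phi(x,y)\le\big|x|x|-y|y|\big|\le\Phi(x,y).
\]
The middle expression obeys the triangle inequality, so $\Phi(\theta^0,\theta^T)\le2\sum_t\Phi(\theta^t,\theta^{t+1})$. Finally, \eqref{F1} gives $\Phi(\theta^t,\theta^{t+1})\le2\eps^{-1}|\theta^{t+1}-\theta^t|^2$.
\end{proof}

The second bound does not involve $T$. Moreover, $\Phi$ is linear in a small displacement, except in coordinates near zero, where floating-point numbers are dense. The support of $\chi$ was chosen so that such coordinates have almost no influence on the mode $\phi_\nu$.

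\subsection{Correlation of one neuron with the zone plate}

For $q=(w,b)\in\R^{d+1}$ let $V(q)=\ip{\phi_\nu}{\sigma(w\cdot x-b)}$. In this subsection $q_j$ denotes a coordinate of $q$.

\begin{lemma}\label{lem:V}
We have $V(q)=0$ unless $|b|<|w|/2$. For all $q$ and $q'$,
\begin{equation}\label{V}
V(q)^2\le\frac{C|q|^2}{\nu^{d+3}},\qquad
|V(q)-V(q')|^2\le C\min\Big\{\frac{|q-q'|^2}{\nu^{d+1}},\ \frac{\Phi(q,q')}{\nu^{d+2}}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
If $w=0$, then $V(q)=0$ because $\phi_\nu$ has mean zero. Otherwise let $\Pi=\{w\cdot x=b\}$ and $\mathbf n=-w/|w|$. For an affine function $P$, Green's formula gives
\[
\int_{w\cdot x>b}P\,\Delta\Psi_\nu\,dx=\int_\Pi\big(P\,\partial_{\mathbf n}\Psi_\nu-\Psi_\nu\,\partial_{\mathbf n}P\big).
\]
Up to the volume of $D$, the choice $P=w\cdot x-b$ gives $V(q)$, and the choices $P=x_1,\dots,x_d,-1$ give its partial derivatives. All of them vanish if $|b|\ge|w|/2$, since $\Pi$ then misses the support of $\chi$. If $|b|<|w|/2$, each of $\nu^2V(q)/|w|$ and $\nu\,\partial_jV(q)$ is the real part of an integral
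\[
\mathcal I=\int_\Pi g(x)\,\mathrm e^{\mathrm i\nu|x|^2},
\]
where $g$ is supported in $\operatorname{supp}\chi$ and its derivatives are bounded uniformly in $\nu$ and $q$.

Write $x\in\Pi$ as $x_\Pi+y$, with $x_\Pi=bw/|w|^2$ and $y\perp w$. Then $|x|^2=|x_\Pi|^2+|y|^2$. The Fourier transform of $\mathrm e^{\mathrm i\nu|y|^2}$ on $\R^{d-1}$ has constant modulus $C\nu^{-(d-1)/2}$, and that of $g|_\Pi$ has bounded $L^1$ norm. Hence $|\mathcal I|\le C\nu^{-(d-1)/2}$; for $d=1$ this is trivial. This proves the bound on $V(q)$ and gives $|\nabla V|\le C\nu^{-(d+1)/2}$, which is the first bound in the minimum.

We claim that, more precisely,
\begin{equation}\label{dV}
|\partial_jV(q)|\le C\nu^{-(d+3)/2}\big(1+\nu|q_j|/|q|\big)\qquad(q\ne0).
\end{equation}
If $x_\Pi$ is at distance at least $c_1$ from $\operatorname{supp}\chi$, then $|y|\ge c_1$ wherever $g\neq0$. Integrating by parts $d$ times with the operator $(2\mathrm i\nu|y|^2)^{-1}y\cdot\nabla_y$ gives $|\mathcal I|\le C\nu^{-d}$; for $d=1$ we have $\mathcal I=0$. So \eqref{dV} holds in this case. Otherwise all coordinates of $x_\Pi$ are at least $c_1$, that is, $|b||w_j|\ge c_1|w|^2$ for all $j$. As $|b|<|w|/2$, every coordinate of $q$ then has modulus at least $c_1|q|/2$, and \eqref{dV} follows from the bound on $\nabla V$.

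Now let $R=\max(|q|,|q'|)$ and $\Phi=\Phi(q,q')$. If $\Phi\ge R^2/(4\nu)$, then
\[
|V(q)-V(q')|^2\le C\nu^{-(d+3)}R^2\le C\nu^{-(d+2)}\Phi .
\]
If $\Phi<R^2/(4\nu)$, every point of the segment from $q$ to $q'$ has norm at least $R/2$. Integrating \eqref{dV} along it gives
\[
|V(q)-V(q')|\le C\nu^{-(d+3)/2}\big(\sqrt\Phi+\nu\Phi/R\big)\le C\nu^{-(d+2)/2}\sqrt\Phi.\qedhere
\]
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
For $t\in\{0,T\}$ let $V^t_i=V(q_i^t)$ and $J_t=\{i:|b_i^t|<|w_i^t|/2\}$. Testing against the constant function, which has norm one, gives $\lambda(\theta)\ge\sum_j\ip{\partial_jh_\theta}1^2$, where the sum is over the trained parameters. For $i\in J_t$ we have $\ip{\partial_{a_i}h_t}1\ge c|q_i^t|$ and $|\ip{\partial_{b_i}h_t}1|\ge c|a_i^t|$. Stability and Lemma~\ref{lem:V} therefore give
\begin{equation}\label{mass}
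|V^t|^2\le\frac C{\eta\nu^{d+3}}\quad\text{if $a$ is trained},\qquad
\sum_{i\in J_t}(a_i^t)^2\le\frac C\eta\quad\text{if $b$ is trained}.
\end{equation}
Lemmas~\ref{lem:budget} and~\ref{lem:V} give
\begin{equation}\label{move}
|a^T-a^0|^2\le C\eta\delta\min\Big\{T,\frac1\eps\Big\},\qquad
|V^T-V^0|^2\le C\eta\delta\min\Big\{\frac T{\nu^{d+1}},\frac1{\eps\nu^{d+2}}\Big\}.
\end{equation}
The quantity to be bounded is
\begin{equation}\label{split}
\ip{h_T-h_0}{\phi_\nu}=\sum_i(a_i^TV_i^T-a_i^0V_i^0)=(a^T-a^0)\cdot V^T+a^0\cdot(V^T-V^0).
\end{equation}
Since $V_i^t=0$ for $i\notin J_t$, considering $i\in J_0$ and $i\notin J_0$ separately shows that
\[
|a_i^TV_i^T-a_i^0V_i^0|\le|a_i^T-a_i^0|\,|V_i^T|+\big(|a_i^0|\one_{i\in J_0}+|a_i^T|\one_{i\in J_T}\big)|V_i^T-V_i^0|.
\]
The first term vanishes unless $a$ is trained, and the second vanishes unless $b$ is trained. Sum over $i$, and use Cauchy--Schwarz with \eqref{mass} and \eqref{move}. The step size cancels. The square of the first sum is at most $C\delta\nu^{-(d+3)}\min\{T,1/\eps\}$, and the square of the second is at most the right side of \eqref{B1}. This proves \eqref{B1} and the last assertion of the theorem.

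If $a$ is trained, \eqref{mass} and \eqref{move} also give
\[
|V^T-V^0|^2\le C\nu^{-(d+3)}\min\{1/\eta,\ \eta\nu\delta/\eps\}\le C\nu^{-(d+3)}\sqrt{\nu\delta/\eps}.
\]
Inserting this in the last expression of \eqref{split} proves \eqref{B2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
The left side of \eqref{B1} is at least $1/(4M^2)$, and $\delta\le M$. This gives the first two bounds. With $u=\eps^{-1}\nu^{-(d+3)}$, the right side of \eqref{B2} is at most $C(u+\sqrt u)$. Hence $u\ge c$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:fixed}]
By \eqref{norms}, $f=c\nu^{-s}\phi_\nu$ belongs to $\cF_s$. Let $\Xi$ be the minimum in \eqref{B1}. For a stable run of $t\le T$ steps with $h_0=0$,
\[
\delta=\ip{h_t}f-\tfrac12\|h_t\|^2\le\ip{h_t}f\le C\|f\|\sqrt{\delta\,\Xi},\qquad\text{so}\qquad\delta\le C\,\Xi\,\cL_0 .
\]
Take $\nu$ to be a large constant times $\min\{T^{1/(d+1)},\eps^{-1/(d+2)}\}$. Then $\cL_t\ge\cL_0/2\ge c\nu^{-2s}$. If only $a$ is trained, use $\Xi=\eps^{-1}\nu^{-(d+3)}$ and a large multiple of $\eps^{-1/(d+3)}$ for $\nu$.
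\end{proof}

\subsection{Observations and comments}

\paragraph{The standard initialization.}
Let the $a_i^0$ be independent and uniform on $(-n^{-1/2},n^{-1/2})$, independently of bounded hidden parameters, as in \cite[Section 2.4]{ZZZZ}. Then $|a^0|\le C$, $\mathbb E\|h_0\|^2\le C$ and $\mathbb E\ip{h_0}{\phi_\nu}^2\le C\nu^{-(d+3)}$. For $f=\phi_\nu$ and large $M$ and $\nu$, Corollary~\ref{cor:half} thus applies with probability close to one. Training all parameters then reaches no higher frequency, up to a constant factor, than a well-chosen fixed hidden layer.

\paragraph{Number of steps.}
For $d=1$ the corollary requires $c\nu^2$ steps. In \cite[Theorems 3.1 and 3.2]{ZZZZ}, the bound for their generalized Fourier modes is linear in the frequency in general. It is quadratic under a total variation bound on the $a_i^2$ and a width at least the fourth power of the frequency. Neither assumption is needed for $\phi_\nu$, and this part of our proof does not use rounding.

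\paragraph{Other update rules.}
The proof never uses \eqref{GD}. It applies to every sequence of floating-point parameter vectors that satisfies \eqref{stable}, with any positive constants in place of $2$ and $4$. Inexact gradients and variable step sizes are covered whenever these two conditions hold.

\section{Learning dynamics from a multiscale initialization}\label{sec:upper}

We now show that the exponents in \eqref{B1} cannot be improved. It suffices to train the biases. Fix $0<s<(d+1)/2$ and a small $\alpha>0$, and put
\[
\rho=\frac{2s}{d+1}<1,\qquad r=\eps^{\frac1{d+2}-\alpha},\qquad T_*=\lfloor r^{-(d+1)}\rfloor .
\]

\begin{theorem}\label{thm:upper}
There is $\alpha_0(d,s)>0$ with the following property. For $0<\alpha\le\alpha_0$ and $\eps\le\eps_0(\alpha,d,s)$, there are a step size and an initialization with $h_0=0$, of width polynomial in $1/\eps$, such that for every $f\in\cF_s$ the run of $T_*$ steps that trains $b$ is stable and satisfies
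\[
\cL_t\le\eps^{-2\alpha}(t+1)^{-\rho},\qquad0\le t\le T_* .
\]
In particular, $\|h_{T_*}-f\|\le\sqrt2\,\eps^{\frac s{d+2}-(1+s)\alpha}$.
\end{theorem}

The upper bound in Theorem~\ref{thm:main} follows by taking $(1+s)\alpha\le\beta$ and stopping after $\min(T,T_*)$ steps. For $s=(d+1)/2$, use a slightly smaller $s$. For $\eps>\eps_0$ the bound is trivial.

\begin{corollary}
Let $0<\vartheta<1/(d+2)$ and $\nu_0\le\nu\le\eps^{-\vartheta}$. For the target $\phi_\nu$ there is a stable run with $h_0=0$ whose final error tends to zero as $\eps\to0$.
\end{corollary}

\begin{proof}
When only $b$ is trained, multiplying $f$, $w$ and $b$ by the same power of two maps stable runs to stable runs. Apply Theorem~\ref{thm:upper} with $s=1/2$ and small $\alpha$ to $\phi_\nu/K$, where $K$ is a suitable power of two of order $\nu^{1/2}$.
\end{proof}

The construction has to resolve a conflict. A neuron with large $|w_i|$ keeps its breakpoint nearly in place, but its bias is a large number and ignores small gradients. A neuron with small $|w_i|$ responds to small gradients, but a large gradient carries it far away. The right size depends on the target and varies from place to place, so we provide all sizes everywhere.

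In the rest of this section, $c$ and $C$ do \emph{not} depend on $\alpha$. The symbol $o(1)$ refers to $\eps\to0$ with $\alpha$ fixed, and is uniform in $f$ and in time.

\subsection{Mathematical setup}

\paragraph{Cells.}
Partition $\mathbb S^{d-1}$ into patches of equal measure and diameter at most $\eps$. This is possible with a number of patches polynomial in $1/\eps$~\cite{FS}; for $d=1$ the patches are the points $\pm1$. Rounding one point of each patch gives a vector in $\F^d$ within $2\eps$ of every point of the patch. Let $\ell$ be the largest power of two not exceeding $\eps^{1/(d+2)}$, and divide $[-2,2]$ into intervals of length $\ell$. Note that
\begin{equation}\label{scales}
\ell/r\le\eps^\alpha,\qquad \eps T_*\le2\ell\,\eps^{2\alpha}\le\eps^{2\alpha}.
\end{equation}
A \emph{cell} $k$ consists of a patch, with vector $\omega_k$, and an interval $I_k$, with midpoint $z_k$. For small $\eps$ we have $z_k\in\F$ and $|z_k|\ge\ell/2$. Let $N$ be the number of cells. For a function $X$ on the cells, put $\|X\|_\kappa=(N^{-1}\sum_k|X_k|^\kappa)^{1/\kappa}$.

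For $e\in L^2(D)$ define
\[
E(\omega,z)=\ip e{\one_{\omega\cdot x>z}},\qquad X_k=\sup_{z\in I_k}|E(\omega_k,z)|,\qquad O_k=\sup_{z,z'\in I_k}|E(\omega_k,z)-E(\omega_k,z')|.
\]
For $e=e_t$ we write $E^t$, $X^t$ and $O^t$. The next lemma follows from standard properties of the Radon transform and is proved in Appendix~\ref{app:radon}.

\begin{lemma}\label{lem:radon}
For $e\in L^2(D)$, $f\in\cF_s$ and $1\le m\le T_*$,
\begin{align}
\|O\|_2&\le C\eps^\alpha\big(\|X\|_2+m^{-1/2}\|e\|\big),\label{osc}\\
|\ip ef|&\le Cm^{(1-\rho)/2}\big(\|X\|_2+m^{-1/2}\|e\|\big).\label{dual}
\end{align}
\end{lemma}

\paragraph{Initialization.}
Let $\tau_*$ be the largest power of two not exceeding $T_*^{-(1+\rho)/2}$. The \emph{levels} are $\tau=1,\frac12,\frac14,\dots,\tau_*$. For each level let $a_\tau$ be the power of two with $\tau^\alpha/4<a_\tau^2\le\tau^\alpha$. For each cell and each level take two neurons, with outer weights $\pm a_\tau$. Set
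\[
\eta=\Big(4\sum_ia_i^2\Big)^{-1}.
\]
Then $\eta\lambda\le1/4$ at all times, since the trace of the Gram matrix is at most $\sum_ia_i^2$. For small $\eps$ the sum $\sum_\tau\tau^\alpha$ is comparable to $1/\alpha$, so
\begin{equation}\label{eta}
c\alpha/N\le\eta\le C\alpha/N .
\end{equation}
A neuron $i$ of cell $k$ and level $\tau$ starts from $(w_i,b_i^0)=\xi_i(\omega_k,z_k)$, where $\xi_i$ is the power of two for which
\begin{equation}\label{level}
\tau\le\frac{\eps|b_i^0|}{\eta a_\tau}<2\tau .
\end{equation}
All parameters lie in $\F$. The neurons cancel in pairs, as in the symmetric initialization of~\cite{COB}, so $h_0=0$. Each neuron keeps the label of its initial cell wherever it moves.

\paragraph{The update.}
Let $z_i^t=b_i^t/\xi_i$ be the breakpoint, and let $G_i^t=E^t(\omega_k,z_i^t)$. Then $\partial_{b_i}\cL(\theta^t)=-a_iG_i^t$. Define $y_i^t$ and the dissipation $Q_t$ by
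\[
b_i^{t+1}-b_i^t=\eta a_iy_i^t,\qquad Q_t=\eta^{-1}|b^{t+1}-b^t|^2=\eta\sum_ia_i^2(y_i^t)^2 .
\]
Without rounding, $y_i^t$ would equal $G_i^t$. By \eqref{F3} and \eqref{level},
\begin{equation}\label{y1}
|y_i^t-G_i^t|\le|G_i^t|,\qquad y_i^tG_i^t\ge\tfrac12(y_i^t)^2,\qquad|z_i^{t+1}-z_i^t|\le2\eps|y_i^t|/\tau .
\end{equation}
Suppose that $z_i^t$ and $z_i^{t+1}$ are within $\ell/4$ of $z_k$. Then $|b_i^t|$ and $|b_i^{t+1}|$ lie between $\frac12|b_i^0|$ and $\frac32|b_i^0|$, so \eqref{F2}, \eqref{F1} and \eqref{level} give
\begin{equation}\label{y2}
|y_i^t-G_i^t|\le3\tau,\qquad\qquad y_i^t\ne0\ \Longrightarrow\ |G_i^t|\ge\tfrac12|y_i^t|\ge\tau/4 .
\end{equation}
Thus the level is the smallest signal that the neuron can detect, up to a constant factor.

We need two more facts. If $b_i$ changes by $u$, then $\ip eh$ changes by $-a_iu$ times the mean of $E(\omega_k,\cdot)$ between the old and the new breakpoint. Also, by Cauchy--Schwarz,
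\begin{equation}\label{sup}
\|h_{t+1}-h_t\|_\infty\le\sum_i|a_i||b_i^{t+1}-b_i^t|\le\tfrac12\sqrt{Q_t}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

We prove by induction on $m\le T_*$ that
\begin{equation}\label{ind}
\cL_t\le\eps^{-2\alpha}(t+1)^{-\rho}\quad(t\le m),\qquad Q_t\le4(\cL_t-\cL_{t+1})\quad(t<m).
\end{equation}
This holds for $m=0$, since $\cL_0\le1/2$. Fix $1\le m\le T_*$ and assume \eqref{ind} with $m-1$ in place of $m$. Sums over $t$ run over $0\le t<m$ unless indicated otherwise. Put
\[
S=\eps^{-2\alpha}m^{-1-\rho},\qquad\rho'=\frac{1+\rho}2,\qquad\pi_t=\Big(\frac{t+1}m\Big)^{\rho'},\qquad\Av F=\frac1m\sum_t\pi_tF_t .
\]
The induction hypothesis gives
\begin{equation}\label{sume}
\sum_t\|e_t\|^2\le Cm^2S .
\end{equation}
Our aim is to improve the constant in \eqref{sume} to $1$.

Fix $\gamma\in(0,1)$, depending only on $\rho$, with $\rho'(1+\gamma)/(1-\gamma)<1$. Assume that $\alpha\le\gamma/2$ and $\alpha<1/(d+2)$, and let $\kappa=2+\alpha$. For $j\in\{0,\gamma\}$ we have $\sum_t\pi_t^{-(1+j)/(1-j)}\le Cm$, and $\pi_t\le1$. So H\"older's inequality gives, for every nonnegative sequence $F$,
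\begin{equation}\label{time}
\sum_tF_t^{1+j}\le Cm(\Av F^2)^{(1+j)/2}\le Cm(\Av F^\kappa)^{(1+j)/\kappa}.
\end{equation}

\paragraph{Step 1: sufficient decrease.}
Suppose that the second inequality in \eqref{ind} is known for $t<m'$, where $m'\le m$. Set $\pi_{-1}=0$. Since $\pi_t-\pi_{t-1}\le m^{-\rho'}(t+1)^{\rho'-1}$, summation by parts gives
\begin{equation}\label{Q}
\sum_{t<m'}\pi_tQ_t\le4\sum_{t<m'}(\pi_t-\pi_{t-1})\cL_t\le CmS .
\end{equation}
We may use this with $m'=m-1$. Together with \eqref{sup} and \eqref{time}, it yields
\[
\|e_{m-1}\|_\infty\le1+Cm\sqrt S\le C\eps^{-\alpha}T_*^{(1-\rho)/2}.
\]
Let $t=m-1$, and let $\widetilde G_i$ be the mean of $E^t(\omega_k,\cdot)$ between $z_i^t$ and $z_i^{t+1}$. The function $E^t(\omega_k,\cdot)$ has Lipschitz constant at most $C\|e_t\|_\infty$. By \eqref{y1} and \eqref{scales}, for small $\eps$,
\[
|\widetilde G_i-G_i^t|\le C\|e_t\|_\infty\,\eps|y_i^t|/\tau_*\le C\eps^{1-\alpha}T_*|y_i^t|\le|y_i^t|/8 .
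\]
Consequently
\[
\cL_{t+1}-\cL_t=-\eta\sum_ia_i^2y_i^t\widetilde G_i+\tfrac12\|h_{t+1}-h_t\|^2\le\big(-\tfrac12+\tfrac18+\tfrac18\big)Q_t .
\]
This proves the second inequality in \eqref{ind}. Now \eqref{Q} holds with $m'=m$, so $\Av Q\le CS$. The loss is nonincreasing up to time $m$, and hence $X_k^t\le\|e_t\|\le1$.

\paragraph{Step 2: the dissipation controls the signal in the cells.}
Let $\mu_k=(\Av X_k^\kappa)^{1/\kappa}$. By \eqref{time},
\begin{equation}\label{mu}
\sum_tX_k^t\le Cm\mu_k,\qquad\sum_t(X_k^t)^{1+\gamma}\le Cm\mu_k^{1+\gamma},\qquad\sum_t\|X^t\|_\kappa\le Cm\|\mu\|_\kappa .
\end{equation}
Call a neuron of cell $k$ \emph{confined} if its level satisfies $\tau\ge\eps^\alpha\mu_k$, and \emph{free} otherwise. As long as a confined neuron stays in $I_k$, the total length of its steps is at most
\[
4\eps\tau^{-1}\sum_tX_k^t\le C\eps^{1-\alpha}T_*\le C\eps^\alpha\ell\le\ell/4,
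\]
by \eqref{y1} and \eqref{scales}. So it stays within $\ell/4$ of $z_k$ up to time $m$, and \eqref{y2} applies to it for all $t<m$.

Let $\Gamma=48\cdot2^{1/\alpha}$. Consider a cell $k$ and a time $t$ for which $X=X_k^t$ satisfies
\begin{equation}\label{good}
X\ge2O_k^t,\qquad X\ge\Gamma\eps^\alpha\mu_k,\qquad X\ge\Gamma\tau_* .
\end{equation}
At least $1/\alpha$ levels lie in $[X/\Gamma,X/12]$, and their neurons in cell $k$ are confined. Each of these neurons has
\[
|y_i^t|\ge X-O_k^t-3\tau\ge X/4,\qquad a_i^2\ge\tfrac14(X/\Gamma)^\alpha\ge X^\alpha/384 .
\]
By \eqref{eta} they contribute at least $cX^\kappa/N$ to $Q_t$. In every other cell one of the inequalities in \eqref{good} fails. Using $X^\kappa\le X^2$, we obtain
\begin{equation}\label{cells}
\|X^t\|_\kappa^\kappa\le CQ_t+4\|O^t\|_2^2+(\Gamma\eps^\alpha)^\kappa\|\mu\|_\kappa^\kappa+(\Gamma\tau_*)^2 .
\end{equation}

We now average in time. We have $S\ge\eps^{-2\alpha}\tau_*^2\ge(\Gamma\tau_*)^2$ for small $\eps$, and $S\ge\eps^2$. The elementary bound $X^2\le\eps^{-\alpha}X^\kappa+\eps^2$, followed by \eqref{osc} and \eqref{sume}, gives
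\[
\Av\|X\|_2^2\le\eps^{-\alpha}\big(\|\mu\|_\kappa^\kappa+S\big),\qquad\Av\|O\|_2^2\le C\eps^\alpha\big(\|\mu\|_\kappa^\kappa+S\big).
\]
Applying $\Av$ to \eqref{cells} therefore yields $\|\mu\|_\kappa^\kappa\le CS+o(1)\|\mu\|_\kappa^\kappa$. With \eqref{time} we conclude that
\begin{equation}\label{key}
\|\mu\|_\kappa^\kappa\le CS,\qquad\sum_t\|X^t\|_2\le C\eps^{-\alpha/2}m\sqrt S,\qquad\sum_t\|O^t\|_2\le C\eps^{\alpha/2}m\sqrt S .
\end{equation}

\paragraph{Step 3: splitting the error.}
Write $\|e_t\|^2=\ip{e_t}{h_t}-\ip{e_t}f$. Since $m^{(1-\rho)/2}=\eps^\alpha m\sqrt S$, the bounds \eqref{dual}, \eqref{sume} and \eqref{key} give
\begin{equation}\label{target}
\sum_t|\ip{e_t}f|\le C\eps^{\alpha/2}m^2S .
\end{equation}
Let $Y_i^t=\sum_{u<t}y_i^u$, and let $\overline G_i^t$ be the mean of $E^t(\omega_k,\cdot)$ between $z_k$ and $z_i^t$. As $h_0=0$, we have the exact identity
\begin{equation}\label{net}
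\sum_t\ip{e_t}{h_t}=-\eta\sum_ia_i^2\sum_tY_i^t\,\overline G_i^t .
\end{equation}
We have $|Y_i^t|\le Y_i^*:=\sum_t|y_i^t|$, and \eqref{time} gives
\begin{equation}\label{Y}
\eta\sum_ia_i^2(Y_i^*)^2\le Cm^2\Av Q\le Cm^2S .
\end{equation}
It remains to bound the contributions of the free and the confined neurons to \eqref{net}.

\paragraph{Step 4: free neurons.}
Let $(\cM X)_k$ be the largest average of $X$ over a block of consecutive cells that contains $k$ and lies in the same patch. The Hardy--Littlewood maximal inequality gives $\|\cM X\|_\kappa\le C\|X\|_\kappa$, uniformly for $2\le\kappa\le3$. Wherever neuron $i$ of cell $k$ has moved, we have
\[
|\overline G_i^t|\le C(\cM X^t)_k .
\]
This is clear if $z_i^t\in I_k$. Otherwise, the part of the segment from $z_k$ to $z_i^t$ that lies in $[-2,2]$ is covered by a block at most four times as long. Outside $[-2,2]$, the function $E^t(\omega_k,\cdot)$ equals $0$ or $\ip{e_t}1$. It also takes the latter value on all of $[-2,-3/2]$, so $|\ip{e_t}1|\le8(\cM X^t)_k$.

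By \eqref{eta} and a geometric sum, the free neurons of cell $k$ satisfy $\eta\sum a_i^2\le C(\eps^\alpha\mu_k)^\alpha/N$. H\"older's inequality, \eqref{mu} and \eqref{key} give
\[
\eta\sum_{i\text{ free}}a_i^2\Big(\sum_t|\overline G_i^t|\Big)^2\le C\eps^{\alpha^2}\|\mu\|_\kappa^\alpha\Big\|\sum_t\cM X^t\Big\|_\kappa^2\le C\eps^{\alpha^2}m^2S .
\]
By Cauchy--Schwarz and \eqref{Y}, the free neurons contribute at most $C\eps^{\alpha^2/2}m^2S$ to \eqref{net}.

\paragraph{Step 5: confined neurons.}
For a confined neuron we have $|\overline G_i^t-G_i^t|\le O_k^t$. Hence
\begin{equation}\label{three}
-\sum_tY_i^t\,\overline G_i^t\ \le\ -\sum_tY_i^ty_i^t\ +\ Y_i^*\sum_tO_k^t\ +\ Y_i^*\sum_t|y_i^t-G_i^t| .
\end{equation}
We multiply by $\eta a_i^2$, sum over the confined neurons, and treat the three terms in turn.

The first term equals $\frac12\sum_t(y_i^t)^2-\frac12(Y_i^m)^2$. It contributes at most $\frac12\sum_tQ_t\le2\cL_0\le1\le\eps^{2\alpha}m^2S$.

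For the second term, note that $\eta\sum a_i^2=1/(4N)$ in each cell. By Cauchy--Schwarz, \eqref{Y} and \eqref{key}, it contributes at most $Cm\sqrt S\sum_t\|O^t\|_2\le C\eps^{\alpha/2}m^2S$.

The third term is the effect of rounding. It vanishes if $\mu_k=0$. Otherwise \eqref{y1}, \eqref{y2} and \eqref{mu} give
\[
\sum_t|y_i^t-G_i^t|\le Cm\min\{\mu_k,\tau\},\qquad
Y_i^*\le2\sum_tX_k^t\,\one_{X_k^t\ge\tau/4}\le Cm\mu_k\min\{1,(\mu_k/\tau)^\gamma\}.
\]
So the product is significant only for levels near $\mu_k$. Since $\alpha\le\gamma/2$,
\[
\sum_\tau\tau^\alpha\,m^2\mu_k^2\min\big\{\tau/\mu_k,\ (\mu_k/\tau)^\gamma\big\}\le Cm^2\mu_k^\kappa ,
\]
with $C$ independent of $\alpha$. By \eqref{eta} and \eqref{key}, the third term contributes at most $C\alpha m^2S$.

\paragraph{Conclusion.}
Adding \eqref{target} and the bounds of Steps 4 and 5 gives
\[
\sum_t\|e_t\|^2\le\big(C\alpha+o(1)\big)m^2S\le m^2S,
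\]
if first $\alpha$ and then $\eps$ are small enough. The loss is nonincreasing, so
\[
\cL_m\le\tfrac12mS=\tfrac12\eps^{-2\alpha}m^{-\rho}\le\eps^{-2\alpha}(m+1)^{-\rho}.
\]
This completes the induction. Stability follows from \eqref{ind} and $\eta\lambda\le1/4$.\qed

\begin{remark}
The theorem also holds when both $a$ and $b$ are trained, as in~\cite{ZZZZ}. Replace $(a,w,b,\eta)$ by $(Ka,w/K,b/K,\eta/K^2)$ for a large power of two $K$. The bias updates are rescaled exactly. The proposed updates of the outer weights are $O(K^{-3})$, so rounding discards them. The product $\eta\lambda$ is at most $1/4+O(K^{-4})$.
\end{remark}

\section{Further discussions}\label{sec:disc}

The low-pass behavior described in~\cite{ZZZZ} persists under stable nonlinear training, and its exponent can be raised to $1/(d+2)$ but no further. The obstruction lies in the training. Indeed, Remark~\ref{rem:rep} shows that networks with parameters in $\F$ can represent frequencies up to order $\eps^{-2/(d+3)}$.

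The results have several limits. The barrier is a worst-case statement, and we do not claim that every function of frequency $\nu$ is as hard as $\phi_\nu$. Methods that violate \eqref{stable} are not covered. Stochastic rounding, compensated summation, adaptive methods such as Adam, and training at the edge of stability need not satisfy it. The upper bound uses exact gradients, fixed directions and a designed initialization. We do not know whether the factor $\eps^{-\beta}$ can be removed, or what the optimal error is for $s>(d+1)/2$.

\appendix

\section{Stability for bounded parameters}\label{app:stable}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Constants may depend on $M$. The trace of the Gram matrix is at most $Cn$, so $\eta\lambda\le2$ if $c(M,d)$ is small. Let $u=\theta^{t+1}-\theta^t$, and let $u_i$ be its block for neuron $i$. The linearization of $\sigma(w_i\cdot x-b_i)$ in $q_i$ is exact outside the slab $|w_i^t\cdot x-b_i^t|\le2|u_i|$. This slab has measure at most $C|u_i|$, and inside it the linearization error is at most $2|u_i|$. Hence
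\[
\|h_{t+1}-h_t-u\cdot\nabla_\theta h_t\|_{L^1}\le C|u|^2 .
\]
Also $\|e_t\|_\infty\le Cn$ and $\|h_{t+1}-h_t\|^2\le Cn|u|^2$. Expanding the loss and using \eqref{F3},
\[
\cL_{t+1}-\cL_t\le u\cdot\nabla\cL(\theta^t)+Cn|u|^2\le-\Big(\frac1{2\eta}-Cn\Big)|u|^2\le-\frac{|u|^2}{4\eta}.\qedhere
\]
\end{proof}

\section{Radon transform estimates}\label{app:radon}

Let $Z=\mathbb S^{d-1}\times[-2,2]$, with the normalized measure $d\omega$ on the sphere. Given $f\in\cF_s$ and $\Lambda\ge1$, extend $f$ to $\R^d$ and truncate its Fourier transform at radius $\Lambda$. This gives a real band-limited function $f_\Lambda$ with
\begin{equation}\label{trunc}
\|f-f_\Lambda\|\le C\Lambda^{-s},\qquad\|f_\Lambda\|_{H^{s'}(\R^d)}\le C\Lambda^{s'-s}\quad\text{for }s\le s'\le\tfrac{d+3}2 .
\end{equation}
The following plane wave decomposition is classical.

\begin{lemma}\label{lem:rep}
For a real band-limited $g\in L^2(\R^d)$ there is a function $v$ on $Z$ such that, for $x\in D$,
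\[
g(x)=\int_Zv(\omega,z)\,\one_{\omega\cdot x>z}\,dz\,d\omega=\int_Z\partial_zv(\omega,z)\,\sigma(\omega\cdot x-z)\,dz\,d\omega ,
\]
with $\|v\|_{L^2(Z)}\le C\|g\|_{H^{(d+1)/2}}$ and $\|\partial_zv\|_{L^2(Z)}\le C\|g\|_{H^{(d+3)/2}}$.
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives $g(x)=\int g_\omega(\omega\cdot x)\,d\omega$, where
\[
g_\omega(z)=C\operatorname{Re}\int_0^\infty\widehat g(\zeta\omega)\,\mathrm e^{\mathrm i\zeta z}\zeta^{d-1}\,d\zeta .
\]
By Plancherel's theorem, $\int\|g_\omega\|^2_{H^j(\R)}\,d\omega\le C\|g\|^2_{H^{j+(d-1)/2}}$ for $j=1,2$. Take $\psi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and set $v=\partial_z(\psi g_\omega)$. Both integrals in $z$ then equal $g_\omega(\omega\cdot x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radon}]
If $\omega$ lies in the patch of cell $k$, the half-spaces $\{\omega\cdot x>z\}$ and $\{\omega_k\cdot x>z\}$ differ in $D$ by a set of measure at most $C\eps$. So $|E(\omega,z)-E(\omega_k,z)|\le C\sqrt\eps\,\|e\|$. The oscillation of a function $u$ on $I_k$ is at most $\sqrt\ell\,\|u'\|_{L^2(I_k)}$. It follows that
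\begin{equation}\label{sample}
\|E\|_{L^2(Z)}\le C\big(\|X\|_2+\sqrt\eps\,\|e\|\big),\qquad\|O\|_2\le C\big(\ell\,\|\partial_zE\|_{L^2(Z)}+\sqrt\eps\,\|e\|\big).
\end{equation}
Extend $e$ by zero outside $D$. Up to a constant factor, $\partial_zE$ is the Radon transform of $e$, and its Fourier transform in $z$ is $\widehat e(\zeta\omega)$. This is bounded by $C\|e\|$, and $\iint|\widehat e(\zeta\omega)|^2|\zeta|^{d-1}\,d\zeta\,d\omega=C\|e\|^2$. Together with $|E|\le\|e\|$, this gives
\[
\int\|E(\omega,\cdot)\|^2_{H^{(d+1)/2}(-2,2)}\,d\omega\le C\|e\|^2 .
\]
On $(-2,2)$ and for $0<r\le1$ we have the interpolation inequality
\[
r\|u'\|_{L^2}\le C\big(\|u\|_{L^2}+r^{(d+1)/2}\|u\|_{H^{(d+1)/2}}\big).
\]
Applying it to $E(\omega,\cdot)$ and using \eqref{sample},
\[
\|O\|_2\le C\frac\ell r\big(\|X\|_2+r^{(d+1)/2}\|e\|\big)+C\sqrt\eps\,\|e\| .
\]
Now $r^{(d+1)/2}\le m^{-1/2}$, while $\ell/r\le\eps^\alpha$ and $\sqrt\eps\le\eps^\alpha m^{-1/2}$ by \eqref{scales}. This proves \eqref{osc}.

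For \eqref{dual}, take $\Lambda=m^{1/(d+1)}$. Lemma~\ref{lem:rep} and \eqref{trunc} give
\[
|\ip ef|\le Cm^{(1-\rho)/2}\|E\|_{L^2(Z)}+Cm^{-\rho/2}\|e\| ,
\]
and the first bound in \eqref{sample} finishes the proof.
\end{proof}

\section{The upper bound for a fixed hidden layer}\label{app:fixed}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Use the patches of Section~\ref{sec:upper} and divide $[-2,2]$ into intervals of length $2\eps$. This cuts $Z$ into $n$ pieces of measure $4/n$. For each piece take one neuron, whose $w_i$ is the vector of the patch and whose $b_i\in\F$ is the left endpoint of the interval. Let $a^0=0$ and $\eta=1/(32n)$. Each feature is bounded by $4$, so $\eta\lambda\le1/2$. The loss is quadratic in $a$, and \eqref{F3} shows that the run is stable.

Let $\Lambda=\eps^{-1/(d+3)}$, and apply Lemma~\ref{lem:rep} to $f_\Lambda$. By \eqref{trunc}, $\|\partial_zv\|_{L^2(Z)}\le C\eps^{-1/2}\Lambda^{-s}$. Let $a_i^*$ be the integral of $\partial_zv$ over the $i$th piece. Then
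\begin{equation}\label{astar}
|a^*|^2\le\frac4n\|\partial_zv\|_{L^2(Z)}^2,\qquad\|h_{a^*}-f_\Lambda\|\le C\eps\|\partial_zv\|_{L^2(Z)} .
\end{equation}
Thus $\cL(a^*)\le C\Lambda^{-2s}$ and $|a^*|\le R$, where $R^2=C\eta\Lambda^{-2s}/\eps$. Put
\[
B=\max\{4\cL(a^*),\ 32\eps R^2/\eta\}\le C\Lambda^{-2s}.
\]
Suppose that $|a^t-a^*|\le R$ and $\cL_t>B$. Let $u=a^t-\eta\nabla\cL(a^t)$. By convexity and $|\nabla\cL|^2\le2\lambda\cL$,
\[
|u-a^*|^2\le|a^t-a^*|^2-2\eta\big(\cL_t-\cL(a^*)\big)+\eta\cL_t\le|a^t-a^*|^2-16\eps R^2 .
\]
In particular $|u|\le2R$, so rounding moves $u$ by at most $2\eps R$, by \eqref{F2}. Hence
\[
|a^{t+1}-a^*|^2\le|a^t-a^*|^2-8\eps R^2 .
\]
Since $|a^0-a^*|\le R$, this can happen for at most $1/(8\eps)$ consecutive steps. After that $\cL_t\le B\le C\eps^{2s/(d+3)}$.
\end{proof}

\begin{remark}\label{rem:rep}
Rounding $a^*$ to $\F$ changes $h_{a^*}$ by at most $C\eps\sum_i|a_i^*|\le C\eps\|\partial_zv\|_{L^2(Z)}$. By \eqref{astar} and density, every $g\in H^{(d+3)/2}(\R^d)$ is therefore within $C\eps\|g\|_{H^{(d+3)/2}}$ of a network with parameters in $\F$. For $\eps^{-1/(d+2)}\ll\nu\ll\eps^{-2/(d+3)}$, the mode $\phi_\nu$ can thus be stored accurately, although no stable run from zero output learns it.
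\end{remark}

\end{document}
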